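# What a Ranking of the Arms Is Worth in a Network Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who is told how the arms of an ordinary bandit rank by mean has nothing left to learn. Jones observed that this fails in a network bandit, where plays follow a walk in a graph and pay for its edges. We ask how much of the regret a ranking removes. Suppose a network has $N$ arms and diameter $D$, and the player knows a partial order of width $W$ that the means respect. We show that the minimax regret over $T$ plays is

$$\Theta\Big(\min\Big\{T,\ (W\ln N)^{1/3}T^{2/3}+\sqrt{DTW\ln N}\Big\}\Big)$$

whenever $N\ge W\sqrt T$ and $D\ge2$, with absolute constants in both bounds. Without a ranking, regret can be linear as soon as $N\ge T$. With a full ranking and bounded diameter, it stays sublinear until $N$ is exponential in $T$. The upper bound comes from an explicit policy, which tolerates small errors in the ranking.

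## 1 Preliminaries

We use the network bandit model of Jones [1]. The arms are the $N\ge 2$ nodes of a strongly connected directed graph $G=(V,E)$, and each edge has a cost $c(x,y)\ge0$. The player knows $G$, $c$, the horizon $T$ and the starting node $x_0$. At each step the player crosses an edge, pays its cost, and observes a reward from the arm reached. Rewards are independent, and those of arm $x$ follow an unknown distribution on $[0,1]$ with mean $\mu_x$.

The mean reward of a walk $(x_0,\dots,x_T)$ is $\sum_{i=1}^T(\mu_{x_i}-c(x_{i-1},x_i))$. The *oracle* knows the means and plays the best walk of length $T$ from $x_0$. The *regret* of a policy is the oracle's mean reward minus the expected mean reward of the player's walk.

A *route* from $x$ to $y$ is a walk that minimizes $\sum_e(1+c(e))$ among walks from $x$ to $y$ with at least one edge. The *diameter* is the largest of these minima.

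The player is also given a *ranking*, which is a partial order $\preceq$ on $V$. Its *width* is the largest number of pairwise incomparable arms, so a full ranking has width 1. The ranking is *$\epsilon$-valid* if

$$x\preceq y\ \Longrightarrow\ \mu_x\le\mu_y+\epsilon ,$$

and *valid* if it is $0$-valid. We assume no relation between the ranking and the edges or costs.

**Notation:** We write $z_+=\max(z,0)$ and $\langle q,f\rangle=\sum_xq(x)f(x)$. For a distribution $Q$ and positive weights $w$ of total mass $|w|$, put $\mathrm{KL}(Q\|w)=\sum_hQ(h)\ln(Q(h)/w(h))$. Jensen's inequality gives $\mathrm{KL}(Q\|w)\ge1-|w|$. An *up-set* is a set $U\subseteq V$ such that $x\in U$ and $x\preceq y$ imply $y\in U$.

## 2 Overview

Section 4.1 of [1] points out that neither the index of the best arm nor the ordering of the means lets a player reproduce the oracle's walk. This leaves open whether the ordering helps a player who is allowed to learn.

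**Problem 1** *Determine $\mathcal R(N,W,D,T)$, the supremum over networks with at most $N$ arms and diameter at most $D$, starting nodes, and rankings of width at most $W$, of*

$$\inf_{\text{policies}}\ \ \sup_{\text{rewards for which the ranking is valid}}\ \text{regret}.$$

**Theorem 1** *There are absolute constants $c_1,c_2,T_0>0$ such that, for all $T\ge T_0$, $W\geq 1$, $N\ge W\sqrt T$ and $D\ge2$,*

$$c_1\ \le\ \frac{\mathcal R(N,W,D,T)}{\min\big\{T,\ (W\ln N)^{1/3}T^{2/3}+\sqrt{DTW\ln N}\big\}}\ \le\ c_2 .$$

For the proofs, put

$$\Lambda=W\ln N,\qquad \sigma=\min\Big\{1,\ \max\big\{(\Lambda/T)^{1/3},(\Lambda D/T)^{1/2}\big\}\Big\}.\tag{1}$$

The denominator in Theorem 1 lies between $\sigma T$ and $2\sigma T$. Section 3 proves the lower bound and Section 4 proves the upper bound.

### 2.1 Examples

**Inertial networks** The *inertial play assumptions* (IPA) of [1] require a self-loop at every arm $y$, with $c(y,y)\le c(x,y)$ for every edge into $y$. In the long run the oracle then stays at one arm. Among arms with nearly equal loop costs only the top-ranked ones matter, so the player can discard most arms before play begins. The resulting regret does not depend on $N$ (Corollary 1).

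**Paired arms** Suppose the only free moves alternate between the $i$th worst arm and the $i$th best arm. The ranking does not say that any pair is better than any other, so no arm can be discarded. Theorem 1 shows that the player can still compete with the best of exponentially many pairs. It gives the same guarantee when the free cycles overlap and have arbitrary lengths.

**Remarks on earlier work** Known guarantees for this model pay for every arm. This is true of BatchUCB1 [1], of Ortner's bounds for deterministic Markov decision processes [2], and of the bound $O(\sqrt{NT\log T}+DN\log T)$ of Zhang, Johansson and Li [3] for undirected graphs without costs. Tranos and Proutiere [4] give asymptotic instance-dependent lower bounds. None of the upper bounds is sublinear when $N\ge T$, and without side information none can be [5].

The closest precedent for our rate is the $\tilde\Theta(T^{2/3})$ regret of posted-price auctions, due to Kleinberg and Leighton [6]. There an action involves a single point of a monotone function, and a fixed grid of actions suffices, as in the first example. No such grid exists in the second example. Order constraints on means also appear in [7, 8], where arms can be played freely. We know of no earlier treatment of Problem 1.

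We borrow several ideas. Entropic mirror descent over occupancy measures is used by Zimin and Neu [9], and a bonus for optimistic hypotheses is the idea of feel-good Thompson sampling [10]. Our forecaster is a batched relative of the online isotonic regression method of Kotłowski, Koolen and Malek [11]. The lower bound hides a good action between two thresholds, as has been done for bilateral trade [12], and forces noisy binary searches [13]. The main work here is to couple a test of the optimistic hypotheses with a restarting walk, so that the player corrects them while rarely paying for a route.

## 3 Solution Space

### 3.1 Limiting Solutions as Circulations

A *circulation* is a probability distribution $\phi$ on $E$ whose inflow and outflow agree at each node $x$. Call their common value $q_\phi(x)$, and put $c(\phi)=\sum_e\phi(e)c(e)$. The reward rate of the oracle's limiting solution is

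$$\rho^*=\max_\phi\big\{\langle q_\phi,\mu\rangle-c(\phi)\big\}\le1 .$$

The *excess* of a walk is the sum of $\rho^*-\mu_y+c(x,y)$ over its edges $(x,y)$.

**Lemma 1** *Every walk has excess at least $-D$.*

**Proof** The normalized edge counts of a closed walk form a circulation, so a closed walk has non-negative excess. Any walk can be closed by a route, and a route has excess at most $D$. ■

### 3.2 Information the Ranking Does Not Give

**Theorem 2** *Under the hypotheses of Theorem 1, $\mathcal R(N,W,D,T)\ge\sigma T/288$.*

**Proof** We may assume $W\le T$, since replacing a larger $W$ by $T$ leaves $\sigma=1$. Throughout, $T_0$ is a sufficiently large absolute constant. Set

$$J=\lceil8/\sigma\rceil,\qquad\Delta=\frac1{4J},\qquad B=WJ,\qquad m=\Big\lfloor\frac{N-1}{2B}\Big\rfloor,\qquad t_0=\Big\lfloor\frac1{48\Delta^2}\Big\rfloor .$$

Then $\sigma/36\le\Delta\le\sigma/32$. Since $\sigma\ge(W/T)^{1/3}$, we have $B\le9W^{2/3}T^{1/3}\le9N^{2/3}$, and hence $m\ge N^{1/4}$. Both $m$ and $\Delta^2T$ can be made as large as we like by the choice of $T_0$.

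By (1), either $\sigma^3\le\Lambda/T$ or $\sigma^2\le\Lambda D/T$. Using $1/B=4\Delta/W$ and $\ln N\le4\ln m$, these give respectively

$$\text{(a)}\quad\frac{\Delta^2T}{B}\le\frac{\ln m}{2048}\qquad\text{or}\qquad\text{(b)}\quad\frac{\Delta T}{DB}\le\frac{\ln m}{64}.$$

*The network.* There are $B$ groups, indexed by $k=(d,j)\in[W]\times[J]$. Group $k$ has $m$ pairs of arms $(a_{k,i},b_{k,i})$, $i\in[m]$. There is also a starting arm $x_0$ with reward $0$. The graph is complete, with self-loops. The edges out of $x_0$ and the two edges joining each pair are free. Every other edge costs $D-1$, so the diameter is at most $D$.

The ranking has one chain for each $d$. The arms $a_{(d,j),i}$ come first, in increasing lexicographic order of $(j,i)$. Their partners follow in the reverse order. We put $x_0$ at the bottom of the first chain.

*The rewards.* Rewards are Bernoulli. For $\theta\in[m]^B$, instance $P_\theta$ has means

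$$\mu(a_{k,i})=\tfrac14+(j-1)\Delta+\Delta\mathbf 1\{i\ge\theta_k\},\qquad\mu(b_{k,i})=1-\mu(a_{k,i}).$$

Instance $P_{\theta,k}$ is the same, except that the mean of $b_{k,\theta_k}$ is raised by $\Delta$. The ranking is valid in every instance. All these means lie in $[1/4,3/4]$, where Bernoulli distributions with means at most $\Delta$ apart have divergence at most $6\Delta^2$.

A *sojourn* is a maximal block of consecutive plays that alternate within one pair. Let $Z$ be the number of sojourns. Under $P_\theta$, the means in a sojourn sum to at most half its length plus $1/4$. Leaving a sojourn costs $D-1$, and $D-5/4\ge3D/8$. So a walk of length $T$ has mean reward at most

$$\frac T2+\frac14-\frac{3D}8(Z-1)_+\tag{2}$$

under $P_\theta$. Under $P_{\theta,k}$ it earns an additional $\Delta$ for each play of $b_{k,\theta_k}$. By moving to $b_{k,\theta_k}$ and alternating, the oracle earns at least $T/2$ under $P_\theta$ and at least $T/2+\Delta T/2$ under $P_{\theta,k}$.

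Fix a policy. Let $\mathbb P$ be the joint law of a uniform $\theta$ and the history under $P_\theta$. If the expected regret under $\mathbb P$ is at least $\Delta T$ we are done, so assume it is smaller. Let $F_k$ be the event that $b_{k,\theta_k}$ is played more than $t_0$ times. We claim that

$$\frac1B\sum_k\mathbb P(F_k)\le\frac14.\tag{3}$$

*Case (a): too few samples.* Let $n_k$ be the number of plays in group $k$, and put $F'_k=F_k\cap\{n_k\le8T/B\}$. Let $\mathbb P'$ be defined like $\mathbb P$, except that the term $\Delta\mathbf 1\{i\ge\theta_k\}$ is deleted from the means of group $k$. Under $\mathbb P'$ the history is independent of $\theta_k$. If $n_k\le8T/B$, then at most $384\Delta^2T/B\le\ln m$ arms of group $k$ are played more than $t_0$ times. Hence $\mathbb P'(F'_k)\le(\ln m)/m\le m^{-1/2}$.

The chain rule and the data processing inequality give

$$6\Delta^2\,\mathbb E n_k\ \ge\ \mathrm{KL}(\mathbb P\|\mathbb P')\ \ge\ \tfrac12\,\mathbb P(F'_k)\ln m-\ln2 .$$

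Since $\sum_kn_k\le T$, the average of $\mathbb P(F'_k)$ is at most $12/2048+2\ln2/\ln m\le1/8$. The average of $\mathbb P(n_k>8T/B)$ is also at most $1/8$. This proves (3).

*Case (b): too few switches.* By (2) and our assumption on the regret, $\mathbb EZ\le2+3\Delta T/D$. Let $s_k$ be the number of distinct pairs of group $k$ that are visited. Since $\sum_ks_k\le Z$, the average of $\mathbb Es_k$ is at most $2+(3/64)\ln m$. With $s=\frac12\log_2m$, the average of $\mathbb P(s_k>s)$ is therefore at most $4/\ln m+3/32$.

Generate the rewards by comparing independent uniform variables with the means. Fix these variables, the policy's randomness, and all coordinates of $\theta$ except $\theta_k$. The history now depends on $\theta_k$ only through the bits $\mathbf 1\{i\ge\theta_k\}$ of the pairs $i$ already visited in group $k$. As $\theta_k$ varies, the $l$th distinct pair visited in that group thus takes at most $2^{l-1}$ values. So pair $\theta_k$ is among the first $\lfloor s\rfloor$ visited with probability at most $2^s/m=m^{-1/2}$. Since $4/\ln m+3/32+m^{-1/2}\le1/4$, this proves (3).

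*Conclusion.* By (3), some $\theta$ and $k$ have $P_\theta(F_k)\le1/4$. The event $F_k$ depends on the rewards of $b_{k,\theta_k}$ only through the first $t_0$ of them. Their divergence between $P_\theta$ and $P_{\theta,k}$ is at most $6\Delta^2t_0\le1/8$, so Pinsker's inequality gives $P_{\theta,k}(F_k)\le1/2$. No walk has higher mean reward than the oracle's. By (2), the regret under $P_{\theta,k}$ is therefore at least

$$\frac12\Big(\frac{\Delta T}2-\Delta t_0-\frac14\Big)\ge\frac{\Delta T}8\ge\frac{\sigma T}{288}.\qquad■$$

## 4 Policy Design

The player cannot afford to estimate every mean. Our policy instead keeps weights on *claims*. The claim $(x,v)$ asserts that $\mu_x\ge v$. Low rewards at any arm ranked above $x$ are evidence against it, so it can lose weight without $x$ ever being played.

**Notation** Fix an integer $K\ge2$, and let $D$ and $W$ be upper bounds on the diameter and width. Put

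$$\epsilon=\frac1K,\qquad\ell=\lceil\max\{K^2,DK\}\rceil,\qquad\eta=\frac3{80W},\qquad\psi(z)=\frac2{1+e^z}.$$

The set of *levels* is $\mathcal L=\{\epsilon,2\epsilon,\dots,1\}$, and the set of claims is $H=V\times(\{0\}\cup\mathcal L)$. A *plan* is a circulation $\phi$ together with a distribution $Q$ on $H$ whose marginal on $V$ is $q_\phi$. Its *claimed value* is

$$\mathrm{Val}(\phi,Q)=\sum_{(x,v)}Q(x,v)\,v-c(\phi).$$

Let $\mathcal U$ be the family of up-sets. An up-set is determined by its minimal elements, of which there are at most $W$, so $|\mathcal U|\le(N+1)^W$.

---

**Algorithm 1** RankWalk

Let $w$ be the uniform distribution on $H$. For each $s\in\mathcal L$, let $\omega_s$ be the uniform distribution on $\mathcal U$. Repeat the following batch until time runs out.

1. **Plan.** Choose a plan $(\phi,Q)$ maximizing $\eta\,\mathrm{Val}(\phi,Q)-\mathrm{KL}(Q\|w)$. Put $q=q_\phi$.

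2. **Forecast.** Put
$$f(y)=\epsilon\sum_{s\in\mathcal L}\omega_s\{U:y\in U\},\qquad r=\epsilon+\sum_{(x,v)}Q(x,v)(v-f(x))_+,\qquad\delta=\frac r{2W}.$$

3. **Choose tests.** Put $M(y,s)=Q\{(x,v):x\preceq y,\ v\ge s\}$. Let $u(y)$ be the largest $s\in\mathcal L$ with $M(y,s)\ge\delta$, or $0$ if there is none. Put
$$g(y)=(u(y)-2\epsilon-f(y))_+,\qquad\Gamma=3\epsilon+\langle q,g\rangle .$$
For $h=(x,v)$, put $p(h,y)=\delta/M(y,u(y))$ if $g(y)>0$, $x\preceq y$ and $v\ge u(y)$. Otherwise put $p(h,y)=0$.

4. **Walk.** Put
$$\kappa(y)=\frac{1+g(y)/\Gamma}{\ell},\qquad\bar\kappa=\langle q,\kappa\rangle,\qquad\nu(y)=\frac1{\bar\kappa}\sum_x\kappa(x)\phi(x,y).$$
Draw $y_1\sim q$ and take a route to it. For $j=1,\dots,\ell-1$, with probability $1-\kappa(y_j)$ cross an edge to $y_{j+1}\sim\phi(y_j,\cdot)/q(y_j)$. Otherwise *restart*: draw $y_{j+1}\sim\nu$ and take a route to it. Let $X_j$ be the reward received at $y_j$. Rewards in the interior of routes are not used in the updates.

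5. **Update.** With $\lambda=1/(4\ell\Gamma)$, put
$$z(h)=\lambda\sum_{j=1}^\ell p(h,y_j)\big(u(y_j)-2\epsilon-X_j\big),\qquad w(h)\leftarrow Q(h)\,\psi(z(h)).$$
Multiply each $\omega_s(U)$ by $\exp\big(\frac1{\ell\epsilon}\sum_j\mathbf 1\{y_j\in U\}(X_j-s)\big)$ and normalize $\omega_s$. The weights $w$ are not normalized.

---

The plan drifts toward high claims, and $r$ measures how far they exceed the forecast. A play of $y$ tests the highest claims made about arms ranked at or below $y$. The update factor $\psi$ is bounded, so a long stay on one overrated cycle would waste evidence. The restarts prevent such stays. They are most frequent where the claims are most doubtful, and they leave the distribution of each $y_j$ unchanged.

The plan always has $Q(h)>0$ for every $h$. Indeed, strong connectivity provides some plan with full support, and $-a\ln a$ has infinite slope at $0$. In particular $q$ and $w$ stay positive. Also $\kappa\le(1+K/3)/K^2<1$, so the walk is well defined.

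### 4.1 Regret of RankWalk

**Theorem 3** *If the ranking is $\epsilon$-valid, then for every horizon $T$ and every starting node the regret of RankWalk is at most*

$$60\big(\epsilon T+\ell\,W\ln(2NK)\big).$$

**Corollary 1** *If the network satisfies IPA, the ranking is valid and $T\ge2$, then some policy has regret $O\big((W\ln T)^{1/3}T^{2/3}+\sqrt{DTW\ln T}\big)$, whatever the number of arms.*

We use Hoeffding's lemma [14]: if $X\in[0,1]$, then $\ln\mathbb Ee^{a(X-\mathbb EX)}\le a^2/8$ for all real $a$.

For the analysis, let the policy complete $n=\lceil T/\ell\rceil$ batches, continuing past time $T$ if necessary. A subscript $t$ marks the quantities used in batch $t$, and we omit it inside a single batch. The symbol $\mathbb E_t$ denotes expectation given the earlier batches. The walk within a batch ignores that batch's rewards. So, given the walk, the $X_j$ are independent with means $\mu_{y_j}$. Define

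$$\mathrm{gap}_t=\rho^*-\langle q_t,\mu\rangle+c(\phi_t),\qquad\mathrm{err}_t=\langle q_t,|f_t-\mu|\rangle .$$

**Lemma 2** *In each batch, every $y_j$ has distribution $q$, and the expected excess is at most $\ell\,\mathrm{gap}_t+3D$. The variable $A=\frac1{\ell\Gamma}\sum_jg(y_j)$ satisfies*

$$\mathbb E_tA=1-3\epsilon/\Gamma,\qquad\mathbb E_tA^2\le8\,\mathbb E_tA .$$

**Proof** Put $P(x,y)=\phi(x,y)/q(x)$. The $y_j$ form a Markov chain with kernel $\tilde P(x,y)=(1-\kappa(x))P(x,y)+\kappa(x)\nu(y)$. We have

$$(q\tilde P)(y)=\sum_x(1-\kappa(x))\phi(x,y)+\bar\kappa\nu(y)=q(y).$$

This proves the first statement and the formula for $\mathbb E_tA$.

Since $\bar\kappa\le2/\ell$, the expected number of routes is at most 3. A route to $y_j$ has excess at most $D+\rho^*-\mu_{y_j}$. Edges outside routes have total expected cost at most $\ell\,c(\phi)$. This gives the bound on the excess.

Let $\tau(y)$ be the expected number of steps up to and including the first restart, for the chain started at $y$ and run indefinitely. Since $\kappa\ge1/\ell$, we have $0\le\tau\le\ell$. From $\tau=1+(1-\kappa)P\tau$ we get

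$$\tilde P\tau-\tau=-1+\kappa\langle\nu,\tau\rangle.$$

Averaging over $q$ shows that $\langle\nu,\tau\rangle=1/\bar\kappa$. Hence $\kappa=\bar\kappa(1+\tilde P\tau-\tau)$, and telescoping gives

$$\mathbb E_t\Big[\sum_{i=j}^\ell\kappa(y_i)\ \Big|\ y_j\Big]\le\bar\kappa(\ell+\ell)\le4 .$$

Finally, $g/(\ell\Gamma)\le\kappa$, so $A^2\le2\sum_j\frac{g(y_j)}{\ell\Gamma}\sum_{i\ge j}\kappa(y_i)$. Taking expectations finishes the proof. ■

**Lemma 3** *$\sum_{t=1}^n\mathbb E\,\mathrm{err}_t\le2W\ln(N+1)+10\epsilon n$.*

**Proof** For $s\in\mathcal L$, define the up-set $U_s=\{x:\mu_y\ge s\text{ for all }y\succeq x\}$. It contains every $x$ with $\mu_x\ge s+\epsilon$, and no $x$ with $\mu_x<s$. So $\epsilon\sum_s\mathbf 1\{y\in U_s\}$ is within $2\epsilon$ of $\mu_y$, and

$$|f(y)-\mu_y|\le2\epsilon+\epsilon\sum_s\omega_s\{U:y\in U\triangle U_s\}.\tag{4}$$

Fix a batch and condition on its walk. Let $d_s(U)$ be the fraction of indices $j$ with $y_j\in U\triangle U_s$. Let $\alpha_s$ be the fraction with $|\mu_{y_j}-s|<\epsilon$, so that $\sum_s\alpha_s\le2$. The update increases $\ln(1/\omega_s(U_s))$ by $\ln\sum_U\omega_s(U)e^{\xi(U)}$, where

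$$\xi(U)=\frac1{\ell\epsilon}\sum_j\big(\mathbf 1\{y_j\in U\}-\mathbf 1\{y_j\in U_s\}\big)(X_j-s).$$

Only indices with $y_j\in U\triangle U_s$ contribute. Such an index contributes mean at most $-1/\ell$ if $|\mu_{y_j}-s|\ge\epsilon$, and at most $1/\ell$ otherwise. Hoeffding's lemma adds $1/(8\ell^2\epsilon^2)\le1/(8\ell)$ for each. Thus

$$\ln\mathbb Ee^{\xi(U)}\le-\tfrac78d_s(U)+2\alpha_s .$$

Use Jensen's inequality and the bound $e^{-7d/8}\le1-d/2$ for $d\in[0,1]$. The expected increase of $\ln(1/\omega_s(U_s))$ is then at most

$$2\alpha_s-\tfrac12\sum_U\omega_s(U)d_s(U).$$

The quantity $\ln(1/\omega_s(U_s))$ starts at $\ln|\mathcal U|$ and is never negative. Summing over batches and levels gives

$$\sum_t\mathbb E\Big[\epsilon\sum_s\sum_U\omega_{s,t}(U)\,d_{s,t}(U)\Big]\le2\ln|\mathcal U|+8\epsilon n .$$

Since each $y_j$ has distribution $q_t$, the lemma follows from (4). ■

The next lemma shows that true claims do not lose logarithmic weight on average, while an overrated plan loses total weight.

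**Lemma 4** *In each batch:*

*(i) $\mathbb E_t\ln\psi(z(h))\ge0$ for every claim $h=(x,v)$ with $v\le\mu_x$;*

*(ii) $\mathbb E_t|w_{t+1}|-1\le\eta\,(-r_t+7\epsilon+4\,\mathrm{err}_t)$.*

**Proof** By construction,

$$0\le p(h,y)\le1,\qquad\sum_hQ(h)p(h,y)=\delta\,\mathbf 1\{g(y)>0\}.\tag{5}$$

(i) If $p(h,y)>0$, then $u(y)\le v\le\mu_x\le\mu_y+\epsilon$. Also $\lambda\le\epsilon/12$, because $\Gamma\ge3\epsilon$ and $\ell\ge\epsilon^{-2}$. Given the walk, Hoeffding's lemma yields

$$\ln\mathbb Ee^{z(h)}\le\sum_j\Big(-\lambda\epsilon\,p(h,y_j)+\tfrac18\lambda^2p(h,y_j)^2\Big)\le0 .$$

Hence $\mathbb E\ln\psi(z(h))\ge-\ln\big((1+\mathbb Ee^{z(h)})/2\big)\ge0$.

(ii) We first show that

$$\delta/\Gamma\le1/W.\tag{6}$$

Fix $s\in\mathcal L$. The set $\{x:u(x)<s\}$ has at most $W$ maximal elements. Each maximal element $y$ has $M(y,s)<\delta$, and every member of the set lies at or below one of them. So $Q\{(x,v):v\ge s>u(x)\}\le W\delta=r/2$. Multiplying by $\epsilon$ and summing over $s$ gives

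$$\sum_{(x,v)}Q(x,v)(v-u(x))_+\le r/2 .$$

Since $(v-f(x))_+\le(v-u(x))_+ + g(x)+2\epsilon$, we get $r\le r/2+\Gamma$. This is (6).

Wherever $p(h,y)>0$ we have $u(y)-2\epsilon=f(y)+g(y)$. We can therefore write $z(h)=z_1+z_2+z_3$, where

$$z_1=\lambda\sum_jp(h,y_j)g(y_j),\quad z_2=\lambda\sum_jp(h,y_j)(f(y_j)-\mu_{y_j}),\quad z_3=\lambda\sum_jp(h,y_j)(\mu_{y_j}-X_j).$$

The function $\psi(z)=1-\tanh(z/2)$ has $\psi(0)=1$, $\psi'(0)=-1/2$, $|\psi'|\le1/2$ and $|\psi''|\le1/5$. Hence

$$\psi(z(h))\le1-\tfrac12(z_1+z_3)+\tfrac1{10}(z_1+z_3)^2+\tfrac12|z_2| .$$

Given the walk, $z_1$ and $z_2$ are fixed, while $z_3$ has mean zero and variance at most $\frac14\lambda^2\sum_jp(h,y_j)$. By (5), $0\le z_1\le A/4$, and the average of $z_1$ over $h\sim Q$ is $\delta A/4$. Averaging the last display over $h\sim Q$, the rewards and the walk gives

$$\mathbb E_t|w_{t+1}|-1\le-\frac\delta8\,\mathbb E_tA+\frac\delta{160}\,\mathbb E_tA^2+\frac{\lambda^2\delta\ell}{40}+\frac{\lambda\delta\ell}2\,\mathrm{err}_t .$$

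By Lemma 2 and (6), the first two terms sum to at most

$$-\frac3{40}\Big(\delta-\frac{3\epsilon\delta}\Gamma\Big)\le-\frac3{40W}\Big(\frac r2-3\epsilon\Big)=\eta(-r+6\epsilon).$$

The third term is $\delta/(640\ell\Gamma^2)\le\epsilon/(1920W)\le\eta\epsilon$. The coefficient of $\mathrm{err}_t$ is $\delta/(8\Gamma)\le1/(8W)\le4\eta$. ■

**Proof of Theorem 3** Let $\phi^*$ attain $\rho^*$, and let $Q^*$ be the law of $(x,\epsilon\lfloor\mu_x/\epsilon\rfloor)$ for $x\sim q_{\phi^*}$. This plan makes only true claims, and its claimed value satisfies $\mathrm{Val}^*\ge\rho^*-\epsilon$. Write $\mathrm{Val}_t=\mathrm{Val}(\phi_t,Q_t)$. Then

$$\mathrm{gap}_t=\rho^*-\mathrm{Val}_t+\sum_{(x,v)}Q_t(x,v)(v-\mu_x)\le\mathrm{Val}^*-\mathrm{Val}_t+r_t+\mathrm{err}_t.\tag{7}$$

The set of plans is convex. First-order optimality in step 1, together with $w_{t+1}=Q_t\psi(z_t)$, gives

$$\begin{aligned}
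\eta(\mathrm{Val}^*-\mathrm{Val}_t)&\le\big\langle Q^*-Q_t,\ \ln(Q_t/w_t)\big\rangle\\
&=\mathrm{KL}(Q^*\|w_t)-\mathrm{KL}(Q^*\|w_{t+1})-\langle Q^*,\ln\psi(z_t)\rangle-\mathrm{KL}(Q_t\|w_t).
\end{aligned}$$

Sum over $t$ and take expectations. By Lemma 4(i), the terms containing $\ln\psi$ can be dropped. Apply $-\mathrm{KL}(\cdot\|w)\le|w|-1$ to $\mathrm{KL}(Q^*\|w_{n+1})$ and to each $\mathrm{KL}(Q_t\|w_t)$. Since $|w_1|=1$ and $\mathrm{KL}(Q^*\|w_1)\le\ln|H|$, we obtain

$$\eta\sum_{t=1}^n\mathbb E[\mathrm{Val}^*-\mathrm{Val}_t]\le\ln|H|+\sum_{t=1}^n\big(\mathbb E|w_{t+1}|-1\big).$$

Now apply Lemma 4(ii) and (7). The terms $r_t$ cancel, and Lemma 3 gives

$$\sum_{t=1}^n\mathbb E\,\mathrm{gap}_t\le\frac{\ln|H|}\eta+7\epsilon n+5\sum_{t=1}^n\mathbb E\,\mathrm{err}_t\le37W\ln(2NK)+57\epsilon n .$$

The regret is the expected excess of the player's first $T$ steps minus the excess of the oracle's walk. Apply Lemma 1 to the oracle's walk and to the player's steps after time $T$. By Lemma 2, the regret is at most

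$$2D+3Dn+\ell\sum_t\mathbb E\,\mathrm{gap}_t\le60\epsilon T+62\epsilon\ell+37\ell W\ln(2NK),$$

where we used $D\le\epsilon\ell$ and $\ell n\le T+\ell$. Since $62\epsilon\le31\le15\ln(2NK)$, the theorem follows. ■

**Proof of Theorem 1** The lower bound is Theorem 2. If $\sigma>1/2$, play a cheapest walk of length $T$. Its regret is at most $T\le2\sigma T$.

Otherwise run RankWalk with $K=\lfloor1/\sigma\rfloor$. Then $\epsilon\le2\sigma$. Also $K\le T^{1/3}\le N$, so $\ln(2NK)\le3\ln N$. By (1),

$$\ell\Lambda\le2\max\{\Lambda/\sigma^2,\ \Lambda D/\sigma\}\le2\sigma T .$$

Theorem 3 bounds the regret by $480\sigma T$. ■

**Proof of Corollary 1** Under IPA, $c(\phi)\ge\sum_yq_\phi(y)c(y,y)$, so $\rho^*=\max_y(\mu_y-c(y,y))$. Let $c_{\min}$ be the smallest loop cost. Any maximizer has loop cost at most $c_{\min}+1$. Divide the arms with such loop costs into classes according to $\lfloor T(c(y,y)-c_{\min})\rfloor$, and let $V'$ consist of the maximal elements of each class. Then $|V'|\le W(T+1)$, and some loop in $V'$ has reward rate at least $\rho^*-1/T$.

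Run RankWalk with claims and up-sets restricted to $V'$, circulations restricted to the loops at $V'$, and routes taken in $G$. The proof of Theorem 3 applies with the best of these loops as $\phi^*$. It replaces $N$ by $W(T+1)$ and adds $1/T$ to the right side of (7). Tune as in the proof of Theorem 1, with $\Lambda=W\ln T$. In the case $\sigma\le1/2$ we have $W,K\le T$. So the added term is at most $\epsilon$, and $\ln(2W(T+1)K)=O(\ln T)$. ■

**Comments** Theorem 3 needs only an $\epsilon$-valid ranking. The rate in Theorem 1 is therefore unchanged if the ranking misorders arms whose means differ by at most $\sigma$. Corollary 1 shows that the growth of the regret with $N$, at a fixed horizon, requires a network that violates IPA.

Step 1 of RankWalk is a concave maximization with linear constraints in $|E|+N(K+1)$ variables, which we have assumed is solved exactly. The up-sets need not be listed. By Dilworth's theorem the ranking can be weakened to $W$ disjoint chains, and then each $\omega_s$ is a product of one threshold distribution per chain.

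## 5 Ideas

Theorem 3 holds for every $N$, but we have matched it only for $N\ge W\sqrt T$. For smaller networks, how does the minimax regret pass from order $\sqrt{NT}$ to the rate of Theorem 1?

Theorem 1 concerns the hardest network of each size. Which property of a given network and ranking decides whether the factor $\ln N$ is needed?

## References

[1] A. Jones, "The network bandit problem," manuscript, 2016.

[2] R. Ortner, "Online regret bounds for Markov decision processes with deterministic transitions," *ALT*, 2008.

[3] T. Zhang, K. Johansson, and N. Li, "Multi-armed bandit learning on a graph," arXiv:2209.09419.

[4] D. Tranos and A. Proutiere, "Regret analysis in deterministic reinforcement learning," arXiv:2106.14338.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[6] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: bounds on regret for online posted-price auctions," *FOCS*, 2003.

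[7] M. Jedor, J. Louedec, and V. Perchet, "Categorized bandits," arXiv:2005.01656.

[8] E. Carlsson, N. Mwai, and F. D. Johansson, "Latent order bandits," arXiv:2605.07304.

[9] A. Zimin and G. Neu, "Online learning in episodic Markovian decision processes by relative entropy policy search," *NIPS*, 2013.

[10] T. Zhang, "Feel-good Thompson sampling for contextual bandits and reinforcement learning," *SIAM J. Math. Data Sci.*, vol. 4, 2022.

[11] W. Kotłowski, W. M. Koolen, and A. Malek, "Online isotonic regression," arXiv:1603.04190.

[12] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi, "A regret analysis of bilateral trade," *EC*, 2021.

[13] R. Karp and R. Kleinberg, "Noisy binary search and its applications," *SODA*, 2007.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
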